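# ALMOST SURE CONVERGENCE OF THE POLAK–RIBIÈRE–POLYAK METHOD ON ANALYTIC FUNCTIONS IN THE PRESENCE OF GAUSSIAN ERRORS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. The Polak–Ribière–Polyak, Hestenes–Stiefel and Liu–Storey methods can fail on nonconvex functions. We show that random errors remove this failure for real-analytic functions with a bounded level set. Let each search direction be perturbed by a Gaussian vector of arbitrarily small fixed variance and reversed if it points uphill, while the conjugate parameter and the line search use exact gradients. Then $\inf_k\|g_k\|=0$ almost surely, under every strong Wolfe line search and under exact line search, without truncation or restarts. For errors uniform in a ball of radius $\gamma\|g_k\|$, this conclusion holds for all coercive polynomials and all strong Wolfe searches if and only if $\gamma\ge1$.

*Mathematics Subject Classification.* 90C30, 65K05.
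*Key words and phrases.* Conjugate gradient method, Wolfe line search, global convergence, random errors.

## 1. INTRODUCTION

We consider the problem

$$\min f(x),\quad x\in R^n, \tag{1.1}$$

where $f$ has a continuous gradient $g$ and need not be convex. Writing $g_k=g(x_k)$, a conjugate gradient method for (1.1) takes the form

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_1=-g_1,\qquad d_k=-g_k+\beta_kd_{k-1}. \tag{1.2}$$

The Polak–Ribière–Polyak (PRP), Hestenes–Stiefel (HS), Liu–Storey (LS), conjugate descent (CD) and Dai–Yuan (DY) parameters are

$$\beta_k^{\rm PRP}=\frac{g_k^\top(g_k-g_{k-1})}{\|g_{k-1}\|^2},\quad \beta_k^{\rm HS}=\frac{g_k^\top(g_k-g_{k-1})}{d_{k-1}^\top(g_k-g_{k-1})},\quad \beta_k^{\rm LS}=\frac{g_k^\top(g_k-g_{k-1})}{-g_{k-1}^\top d_{k-1}},$$

$$\beta_k^{\rm CD}=\frac{\|g_k\|^2}{-g_{k-1}^\top d_{k-1}},\qquad \beta_k^{\rm DY}=\frac{\|g_k\|^2}{d_{k-1}^\top(g_k-g_{k-1})}.$$

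The first three are usually preferred in computation [7]. Unlike DY [3], however, they lack global convergence. Powell [10] constructed nonconvex functions on which PRP stays away from all stationary points. Related counterexamples for Wolfe searches are due to Dai [1] and Diao [4].

The positive results for nonconvex functions therefore restrict or alter the method. Powell [9] assumes exact searches and steps tending to zero. Gilbert and Nocedal [5] replace $\beta_k$ by $\max\{\beta_k,0\}$ and require sufficient descent, a requirement weakened in [2]. Grippo and Lucidi [6] keep the PRP parameter but design a special line search.

Li and Wang [8] and Sun [11] studied directions containing an error $w_k$ with

$$\|w_k\|\le\gamma_k(q+p\|g_k\|),\qquad \gamma_k=O(1/k). \tag{1.3}$$

Sun proves convergence of a damped CD method in which uphill directions are reversed. He tests it with random errors and asks how much larger the errors may be. In that work, errors are something that a convergent method has to survive. We know of no earlier result in which they make a nonconvergent conjugate gradient method converge.

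In this paper we prove such a result for the iteration of [11]. Let $f$ be real-analytic with a bounded level set. With Gaussian errors of any fixed positive variance, PRP, HS and LS reach every gradient tolerance in finite expected time. The stepsizes may be any that satisfy the strong Wolfe conditions without anticipating future errors. The theorem also covers exact searches and generic smooth functions with bounded level sets.

For these three methods Sun's question has an unexpected answer: the errors need a *lower* bound. Errors uniform in a ball of radius $\gamma\|g_k\|$ guarantee convergence on coercive polynomials, under all strong Wolfe searches, exactly when $\gamma\ge1$.

The errors are not scaled by $\|d_k\|$. When $\|d_k\|$ grows geometrically, they turn the direction through a summable sequence of angles, and the usual angle argument gives nothing. Instead, we show that a run of rapidly decreasing turns forces a very short step or a very small $\beta_k$. The resulting drop in $\log\|d_k\|$ outweighs the rarity of such runs. The fact that short steps shrink the PRP direction is Powell's observation [9], formalized as Property (∗) in [5].

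Section 2 states the method and proves convergence. Section 3 gives counterexamples that show the roles of the assumptions. Section 4 concludes.

## 2. CONJUGATE GRADIENT METHODS WITH RANDOM ERRORS

Following [11], put $s_1=-g_1$, $s_k=-g_k+\beta_kd_{k-1}$ and

$$d_k=\begin{cases}s_k-w_k,& g_k^\top(s_k-w_k)\le0,\\ -(s_k-w_k),&\text{otherwise.}\end{cases} \tag{2.1}$$

Let $\mathcal F_k$ be increasing $\sigma$-fields such that $x_k,\beta_k,d_{k-1},w_{k-1}$ are $\mathcal F_k$-measurable. We assume that for each $\epsilon>0$ there is a constant $\Lambda$ such that the following hold whenever $\|g_k\|\ge\epsilon$.

(A) Given $\mathcal F_k$, the error $w_k$ has a density $\varphi_k(w)\le\Lambda(1+\|w\|)^{-n-1}$.

(B) $\varphi_k(w)\ge1/\Lambda$ for $\|w\|\le\|g_k\|$.

(C) $|\beta_{k+1}|\le\Lambda\|x_{k+1}-x_k\|\,(1+|g_k^\top d_k|^{-1})$.

By (A), $g_k^\top d_k<0$ almost surely when $g_k\neq0$. Fix $0<\rho<\sigma<1$. One of the following two searches is used throughout a run.

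**Search A (strong Wolfe).** Take any $\alpha_k>0$ with

$$f(x_{k+1})\le f(x_k)+\rho\alpha_kg_k^\top d_k,\qquad |g_{k+1}^\top d_k|\le\sigma|g_k^\top d_k|. \tag{2.2}$$

**Search B (exact).** Take any $\alpha_k>0$ such that $g_{k+1}^\top d_k=0$ and $f(x_{k+1})$ is at most the value at the first stationary point along the ray. Global minimization on the ray is one example.

**Algorithm 2.1.** Choose $x_1$ and set $k=1$.

Step 1. Stop if $g_k=0$.

Step 2. Draw $w_k$ and form $d_k$ by (2.1).

Step 3. Find $\alpha_k$, set $x_{k+1}=x_k+\alpha_kd_k$, increase $k$ by one and go to Step 1.

The objective is subject to three assumptions.

(H1) The level set $\mathcal L=\{x: f(x)\le f(x_1)\}$ is bounded.

(H2) The gradient is $L$-Lipschitz on a closed ball $\Omega$ containing all points within distance $1$ of $\mathcal L$.

(H3) There is $N$ such that, for every line $\ell$ meeting $\mathcal L$, the set $\ell\cap\Omega$ is a union of at most $N$ segments on each of which $f$ is strictly convex or strictly concave.

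Let $R$ be the diameter of $\Omega$, and let $G>0$ bound $\|g\|$ on $\Omega$.

**Remark 2.1.** Conditions (A) and (B) hold for $w_k=(q+p\|g_k\|)\xi_k$, where $\xi_k$ is standard Gaussian and independent of $\mathcal F_k$, and $p,q\ge0$ are not both zero. They also hold when $w_k$ is conditionally uniform on $\{\|w\|\le\gamma\|g_k\|\}$ with $\gamma\ge1$.

Condition (C) holds for PRP, HS and LS. Indeed, the numerator of $\beta_{k+1}$ is at most $GL\|x_{k+1}-x_k\|$ in modulus, and the denominators are at least $\epsilon^2$, $(1-\sigma)|g_k^\top d_k|$ and $|g_k^\top d_k|$, respectively.

**Lemma 2.1.** *Under* (H1), *conditions* (H2) *and* (H3) *hold if $f$ is real-analytic on $R^n$. The same is true of $f=f_0+P$, for any $f_0\in C^\infty(R^n)$ and almost every polynomial $P$ of degree at most $2n+1$.*

*Proof.* Condition (H2) is clear. Consider the compact set of pairs $(y,e)$ with $y\in\Omega$ and $\|e\|=1$ such that the line through $y$ in direction $e$ meets $\mathcal L$. Suppose that at each pair $\partial_e^jf(y)\ne0$ for some $j\ge2$. By compactness there are $J$ and $l>0$ such that, on each segment in $\Omega$ of such a line with length at most $l$, some derivative of order between $2$ and $J$ has no zero. By Rolle's theorem the second derivative has at most $J-2$ zeros there. This gives (H3).

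An analytic $f$ has the supposed property. Otherwise it would be affine on a line meeting $\mathcal L$, and $\mathcal L$ would contain a half-line.

For the second claim, the map $(P,y,e)\mapsto(\partial_e^j(f_0+P)(y))_{j=2}^{2n+1}\in R^{2n}$ is a submersion, while $(y,e)$ ranges over a manifold of dimension $2n-1$. Its zero set therefore projects onto a null set of polynomials. □

From now on (H1)–(H3) and (A)–(C) are assumed. Fix $\epsilon>0$ and let $T=\inf\{k:\|g_k\|<\epsilon\}$. Write $f_k=f(x_k)$ and

$$t_k=\frac{|g_k^\top d_k|}{\|d_k\|},\quad \delta_k=\|x_{k+1}-x_k\|,\quad b_k=\|\beta_kd_{k-1}\|,\quad v_k=-(g_k+w_k),$$

with $b_1=0$. Thus $d_k=\pm(\beta_kd_{k-1}+v_k)$.

Consider the segments in $\Omega$ that lie on lines meeting $\mathcal L$ and along which the slope of $f$ has modulus at most $\tau$. Let $\omega(\tau)$ be the supremum of their lengths.

**Lemma 2.2.** *We have $f_k-f_{k+1}\ge c_0t_k^2$ with $c_0=\rho(1-\sigma)/L$. Moreover, $\omega(\tau)\to0$ as $\tau\to0$.*

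*Proof.* Under Search A, $L\delta_k\ge(1-\sigma)t_k$ and $f_k-f_{k+1}\ge\rho\delta_kt_k$. Under Search B, the decrease is at least $t_k^2/(2L)\ge c_0t_k^2$.

If the second claim failed, a limit of segments would give a segment of positive length on which $f$ is constant, lying on a line that meets $\mathcal L$. This contradicts (H3). □

For $k<T$ define

$$Y_k=\log\big[(1+\Lambda R)(1+|g_k^\top d_k|^{-1})(1+\|v_k\|)\big],\qquad Z_k=Y_k-\log\frac{1+b_{k+1}}{1+b_k}.$$

The next lemma shows that $Y_k$ bounds the growth of $\log(1+b_k)$. The quantity $Z_k$ is the amount by which the actual growth falls short of this bound.

**Lemma 2.3.** *There is a constant $C_1$ such that, on $\{k<T\}$, we have $E[Y_k\mid\mathcal F_k]\le C_1$ and*

$$e^{-Z_k}\le\max\Big\{\frac{\delta_k}R,\frac1{1+b_k}\Big\}\le1,\qquad 1+b_{k+1}\ge e^{-Z_k}(1+b_k). \tag{2.3}$$

*Proof.* By (A), $\log(1+\|v_k\|)$ has bounded conditional expectation. Also, $g_k^\top(s_k-w_k)$ has a uniformly bounded conditional density, and $\log(1+1/|x|)$ is integrable near $0$. This gives $C_1$.

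By (C) and $\|d_k\|\le(1+b_k)(1+\|v_k\|)$,

$$\frac{1+b_{k+1}}{1+b_k}\le e^{Y_k}\Big(\frac1{1+\Lambda R}\cdot\frac1{1+b_k}+\frac{\Lambda R}{1+\Lambda R}\cdot\frac{\delta_k}R\Big).$$

This proves the first part of (2.3). The second follows from $Y_k\ge0$. □

We next single out a useful set of errors. Choose $c=c(n,N,\epsilon)>0$ so that $N+1$ slabs of width $4c/\epsilon$ cover at most half the volume of a unit ball. For $0<r\le\epsilon$, call $v_k$ *$r$-good* if

$$\|v_k\|\le2r,\qquad |g_k^\top d_k|\ge cr. \tag{2.4}$$

Under Search B, when $b_k>0$, we add one more requirement. Put $e=\beta_kd_{k-1}/b_k$, and divide the line through $x_k$ in direction $e$ into its maximal segments $I$ as in (H3). Let $y_I=x_k+s_Ie$ be the unique minimizer of $|g^\top e|$ on $I$. We require

$$\big|b_k(f(y_I)-f_k)/s_I+g(y_I)^\top v_k\big|\ge cr \tag{2.5}$$

for every $I$ with $s_I\ne0$ and $\|g(y_I)\|\ge\epsilon/2$.

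**Lemma 2.4.** *There is $c_2>0$ such that $P(v_k\text{ is }r\text{-good}\mid\mathcal F_k)\ge c_2r^n$ on $\{k<T\}$.*

*Proof.* Let $Q$ be the ball of radius $r$ centered at $-rg_k/\|g_k\|$. If $v_k\in Q$, then $\|v_k\|\le2r$ and $\|w_k\|\le\|g_k\|$. By (B), the density of $v_k$ on $Q$ is at least $1/\Lambda$. The remaining requirements exclude at most $N+1$ slabs, each determined by $\mathcal F_k$ and of width at most $4cr/\epsilon$. At least half of $Q$ remains. □

Put

$$c_1=\min\Big\{\rho,\frac c{6G}\Big\},\qquad \lambda=\min\Big\{\frac12,\ \frac{c(1-\sigma)}{20G+40LR},\ \frac{cc_1}{160G}\Big\}.$$

The following deterministic lemma is the main step.

**Lemma 2.5.** *Let $z_0,\dots,z_N>0$, and put $r_0=\epsilon$ and $r_{j+1}=\lambda e^{-2z_j}r_j$. There is $\tau>0$ such that no run has an index $k$ for which*

$$k+j+1<T,\quad v_{k+j}\text{ is }r_j\text{-good},\quad Z_{k+j}\le z_j,\quad t_{k+j}\le\tau\qquad(0\le j\le N). \tag{2.6}$$

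*Proof.* Suppose that (2.6) holds, and write $j$ in place of the index $k+j$. The symbols $O$ and $o$ refer to $\tau\to0$ with $z_0,\dots,z_N$ fixed. They are uniform over runs and over $k$.

By (2.4), $\tau\ge t_j\ge cr_j/(b_j+2r_j)$, so $b_j\to\infty$. Put $\kappa_j=r_j/(1+b_j)$. For small $\tau$, (2.3) and (2.4) give

$$t_j\ge c\kappa_j/2,\qquad \delta_j\ge Re^{-z_j}, \tag{2.7}$$

and, for $j<N$,

$$\kappa_{j+1}\le\lambda e^{-z_j}\kappa_j\le\min\Big\{\frac{\kappa_j}2,\ \frac{2\lambda\delta_jt_j}{cR}\Big\}. \tag{2.8}$$

We first show that

$$f_j-f_{j+1}\ge c_1\delta_jt_j. \tag{2.9}$$

Under Search A this follows from (2.2).

Under Search B, put $e=\beta_jd_{j-1}/b_j$, write $x_{j+1}=x_j+s(e+v_j/b_j)$, and let $y=x_j+se$. Then $|s|=\delta_j+o(1)$ and $\|y-x_{j+1}\|=O(\kappa_j)$. Since $g_{j+1}^\top(e+v_j/b_j)=0$, we get $g(y)^\top e=O(\kappa_j)$.

Let $I$ be a segment containing $y$. The slope is monotone on $I$, so it is $O(\kappa_j)$ between $y$ and $y_I$. Lemma 2.2 gives $\|y-y_I\|=o(1)$, and hence $f(y)=f(y_I)+o(\kappa_j)$. Therefore

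$$f_{j+1}=f(y_I)+s_I\,g(y_I)^\top v_j/b_j+o(\kappa_j).$$

Here $|s_I|=\delta_j+o(1)$ and $\|g(y_I)\|\ge\epsilon-o(1)$. By (2.5) and (2.7), $f_j-f_{j+1}\ge c\delta_j\kappa_j/2$ for small $\tau$. The preceding search was also exact, so $t_j=|g_j^\top v_j|/\|d_j\|\le3G\kappa_j$. This proves (2.9).

Next we compare the iterates with points on a single line. Choose signs successively in $e_j=\pm d_j/\|d_j\|$ so that

$$\|e_{j+1}-e_j\|\le2\|v_{j+1}\|/b_{j+1}\le5\kappa_{j+1}.$$

By (2.8) and the choice of $\lambda$,

$$t_{j+1}\le\sigma t_j+5G\kappa_{j+1}\le t_j. \tag{2.10}$$

With the convention $\kappa_{N+1}=0$, we also have $\|e_j-e_N\|\le10\kappa_{j+1}$.

In the identity $x_i=x_N+\sum_{l=i}^{N-1}\pm\delta_le_l$, replace each $e_l$ by $e_N$. This defines a point $y_i$ on the line $\ell$ through $x_N$ in direction $e_N$, and

$$\|y_i-x_i\|\le20R\kappa_{i+1},\qquad |g(y_i)^\top e_N|\le t_i+(10G+20LR)\kappa_{i+1}\le2t_i. \tag{2.11}$$

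These points lie in $\Omega$ for small $\tau$. For $i<j$, (2.8), (2.9) and (2.11) yield

$$f(y_i)-f(y_j)\ge f_i-f_{i+1}-40GR\kappa_{i+1}\ge c_1\delta_it_i/2. \tag{2.12}$$

Two of the $N+1$ points, say $y_i$ and $y_j$ with $i<j$, lie in the same segment of $\ell$ in (H3). By (2.10), (2.11) and monotonicity, the slope between them has modulus at most $2t_i\le2\tau$. Hence $f(y_i)-f(y_j)\le2t_i\,\omega(2\tau)$. Together with (2.7) and (2.12), this gives

$$4\omega(2\tau)\ge c_1Re^{-z_i},$$

which is false for small $\tau$ by Lemma 2.2. □

Given $\tau,H>0$, let $\chi_k$ be the indicator of the event that $t_k>\tau$ or $T=k+1$. Put $W_k=Z_k+H\chi_k$ for $k<T$, and $W_k=0$ otherwise. Then $W_k\ge0$.

**Lemma 2.6.** *For every $A>0$ there are $\tau,H>0$ such that, for all $k$,*

$$E\sum_{j=0}^NW_{k+j}\ge A\,P(T>k).$$

*Proof.* Starting from $p_{-1}=1$ and $r_0=\epsilon$, define for $j=0,\dots,N$

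$$p_j=\tfrac12c_2r_j^np_{j-1},\qquad z_j=A/p_j,\qquad r_{j+1}=\lambda e^{-2z_j}r_j.$$

Take $H>\max_jz_j$, and take $\tau$ from Lemma 2.5.

Suppose the claim fails at $k$, and let $P'$ denote probability conditional on $\mathcal E_{-1}=\{T>k\}$. Markov's inequality gives $P'(W_{k+j}>z_j)\le p_j$. Define

$$\mathcal E_j=\mathcal E_{j-1}\cap\{v_{k+j}\text{ is }r_j\text{-good}\}\cap\{W_{k+j}\le z_j\}\in\mathcal F_{k+j+1}.$$

Since $H>z_j$, on $\mathcal E_j$ we have $T>k+j+1$, $t_{k+j}\le\tau$ and $Z_{k+j}\le z_j$. By Lemma 2.4 and induction,

$$P'(\mathcal E_j)\ge c_2r_j^np_{j-1}-p_j=p_j>0.$$

But (2.6) holds on $\mathcal E_N$, contradicting Lemma 2.5. □

**Theorem 2.1.** *Let* (H1)–(H3) *and* (A)–(C) *hold, and let Algorithm 2.1 use Search A or Search B. For each $\epsilon>0$, the first index with $\|g_k\|<\epsilon$ has finite expectation, with a bound independent of the stepsize rule. Hence, almost surely, either the algorithm stops at a stationary point or*

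$$\liminf_{k\to\infty}\|g_k\|=0.$$

*In particular, this holds for PRP, HS and LS, with the errors of Remark 2.1, on every real-analytic function satisfying* (H1).

*Proof.* Apply Lemma 2.6 with $A=(N+1)(C_1+1)$, and put $S_m=\sum_{k=1}^mP(T>k)$. Summing over $k\le m$ gives

$$(C_1+1)S_m\le E\sum_{k=1}^{m+N}W_k.$$

The logarithmic ratios in the definition of $Z_k$ telescope, and $b_1=0$. Thus

$$E\sum_{k\le m+N,\ k<T}Z_k\le E\sum_{k\le m+N,\ k<T}Y_k\le C_1(S_m+N).$$

The total decrease of $f$ is at most $GR$, so Lemma 2.2 gives $\sum_{k<T}\chi_k\le1+GR/(c_0\tau^2)$. Consequently

$$S_m\le C_1N+H\Big(1+\frac{GR}{c_0\tau^2}\Big).$$

Letting $m\to\infty$ bounds $ET=1+\lim_mS_m$. Taking $\epsilon=1,\frac12,\frac13,\dots$ shows that $\inf_k\|g_k\|=0$ almost surely. The last assertion follows from Remark 2.1 and Lemma 2.1. □

## 3. COUNTEREXAMPLES

The three problems below show that none of (B), (H3) and (C) can be omitted. In the first two, the iterates approach a line while $\|d_k\|$ grows, a mechanism that goes back to Powell [10].

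**Problem 1 (errors smaller than the gradient).** Fix $0<\gamma<1$ and write $x=(u,z)\in R\times R^2$. Suppose that every step ends at a stationary point along its line and that $\|w_k\|\le\gamma\|g_k\|$. Then no direction is reversed, and

$$0<-g_k^\top d_k=\|g_k\|^2+g_k^\top w_k\le2\|g_k\|^2.$$

For PRP, HS and LS, the denominator $\nu$ of $\beta_{k+1}$ satisfies $|\nu-\|g_k\|^2|\le\gamma\|g_k\|^2$.

We first study a game that models the iteration near the $u$-axis. A *state* is a tuple $(u,g,\nu,D,\zeta,h)$, with $\nu,h>0$, $D\neq0$ and $\zeta:R\to R^2$ affine. In the iteration, $u$ and $D$ are the first coordinates of $x_k$ and $d_k$, $g=g_k$, $h=f_k$, and the search line is the graph of $\zeta$.

A *move* is a pair $(u^+,a)\in R\times R^2$. Put

$$g^+=(0,a),\qquad \beta=g^{+\top}(g^+-g)/\nu,\qquad h^+=a^\top\zeta(u^+).$$

The move is *legal* if

$$\beta\ne0,\qquad D(u^+-u)>0,\qquad 0<h^+<h-2\|g\|^2|u^+-u|/|D|. \tag{3.1}$$

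An opponent then chooses $w\in R^2$ and $\nu^+$ with $\|w\|\le\gamma\|a\|$ and $|\nu^+-\|a\|^2|\le\gamma\|a\|^2$. The outcome is the state $(u^+,g^+,\nu^+,D^+,\zeta^+,h^+)$, where

$$D^+=\beta D,\qquad \zeta^+(s)=\zeta(s)-(s-u^+)(a+w)/D^+. \tag{3.2}$$

The rules are invariant under $(D,\zeta,h)\mapsto(D/\theta,\theta\zeta,\theta h)$ for $\theta>0$, so we normalize states to $h=1$.

Put $e=(1,0)$ and $n_b=(1,b)/\sqrt{1+b^2}$. Choose a finite set $\mathcal B$ of nonzero numbers such that every $y\in R^2$ satisfies $|n_b^\top y|\ge\frac{1+\gamma}2\|y\|$ for some $b\in\mathcal B$. For $\eta>0$ let

$$M=\frac{16}{1-\gamma},\qquad C=\frac{4(1+\max_{\mathcal B}b^2)}{1-\gamma},\qquad F=(F_0,F_1)=\eta^{-2}(\zeta(0)-e,\ \zeta(1)-e).$$

Let $K$ be the compact set of normalized states with

$$|u|\le2,\quad \|g\|\le C,\quad C^{-1}\le\nu\le C,\quad C^{-1}\le\eta^2|D|\le C,\quad \|F\|\le M.$$

**Lemma 3.1.** *If $\eta$ is small, then from every state of $K$ the player can reach the interior of $K$ in three legal moves, whatever the opponent does.*

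*Proof.* The constants in $O$ and $\asymp$ depend only on $\gamma$. We normalize only after the third move.

Choose $s\in\{0,1\}$ with $\|F_s\|\ge\|F\|/2$, and choose $b\in\mathcal B$ for the vector $F_s$. Let $u_1,u_2\notin\{0,1\}$ be reached from $u$ by two steps of length at most $\eta$ in the direction of $D$. Let $u_3=1-s$.

Take $a_1,a_2,a_3$ to be the multiples of

$$(1,\pm1/\eta),\qquad(1,b),\qquad(1,b+y\eta)$$

for which $h_i=1-i\eta^2/(5M)$. The sign and the bounded number $y$ are chosen below. While $\zeta=e+O(\eta^2)$ on $[-3,3]$, the three multipliers are $1+O(\eta)$, $1+O(\eta^2)$ and $1+O(\eta^2)$. Hence

$$\beta_1=\frac{1+O(\eta)}{\eta^2\nu},\qquad \beta_2=\frac{\mp b/\eta+O(1)}{\nu_1},\qquad \beta_3=\frac{by\eta+O(\eta^2)}{\nu_2},$$

where $\nu_1\asymp\eta^{-2}$ and $\nu_2\asymp1$.

Thus $D_1$ has the sign of $D$, $|D_1|\asymp\eta^{-4}$ and $|D_2|\asymp\eta^{-3}$. We choose the sign in $a_1$ so that $D_2$ points from $u_2$ to $u_3$. By (3.2), the first two moves change $\zeta$ by $O(\eta^3)$. In all three moves the subtracted term in (3.1) is $O(\eta^3)$, so the inequalities for $h^+$ hold.

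Once $\nu_2$ is known, take $y=\pm\sqrt{1+b^2}\,\nu_2/(b\eta^3D_2)$. Then $|y|\asymp1$, all three moves are legal, and

$$D_3=\pm\sqrt{1+b^2}\,\eta^{-2}(1+O(\eta)),$$

with a sign of our choice. Up to $O(\eta)$, the third move fixes $F_{1-s}$ and adds $\pm(n_b+w')$ to $F_s$, where $\|w'\|\le\gamma$. With the appropriate sign, the new value of $\|F\|^2$ is at most

$$\|F\|^2-\tfrac{1-\gamma}2\|F\|+4+O(\eta)\le M^2-4+O(\eta).$$

So the new $\|F\|$ is at most $M-2/M+O(\eta)$. Normalization changes $F$ by at most $3\sqrt2/(5M)+O(\eta)$, which leaves $\|F\|<M$. The other inequalities defining $K$ are strict by the choice of $C$. □

**Theorem 3.1.** *For each $0<\gamma<1$ there are a coercive polynomial $f$ on $R^3$, a point $x_1$ and $\gamma_0>0$ with the following property. For PRP, HS or LS, stepsizes satisfying Search A can be chosen, without knowledge of future errors, so that $\inf_k\|g_k\|>0$ whenever*

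$$\|w_1\|\le\gamma_0,\qquad \|w_k\|\le\gamma\|g_k\|\quad(k\ge2).$$

*Proof.* Fix $\eta$ as in Lemma 3.1. We first reduce the strategy to finitely many moves.

Let $U_3$ be the interior of $K$. For $i=2,1,0$, let $U_i$ be the set of states having a legal move whose outcomes all lie in $U_{i+1}$. Legality is an open condition, and the outcomes form a compact set depending continuously on the state and the move. So each $U_i$ is open, and $K_0:=K\subset U_0$ by Lemma 3.1.

Given a compact $K_i\subset U_i$, cover it by finitely many compact sets on each of which a single move is legal and leads into $U_{i+1}$. The outcomes form a compact subset of $U_{i+1}$. For $i=0,1$, let $K_{i+1}\subset U_{i+1}$ be a compact neighborhood of this subset, and let $K_3=K$.

Small changes in the moves preserve these properties. We may therefore list them as $(u_i,a_i)$, $1\le i\le m$, with distinct $u_i$ and nonzero $a_i$. Enlarge the list so that $m\ge5$ and it contains a move $(u_*,e)$ with $0<u_*<1$.

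Let $P(u)=\prod_i(u-u_i)$, and let $u_0$ be a zero of $P'$. Since the zeros of $P$ are real and simple, $P(u_0)\neq0$ and $(P^2)''(u_0)\ne0$. Let $a:R\to R^2$ be a polynomial of degree at most $m+2$ that satisfies $a(u_i)=a_i$ and vanishes to third order at $u_0$. Define

$$f(u,z)=P(u)^2+a(u)^\top z+\|z\|^4.$$

This polynomial is coercive, because $|a^\top z|\le\frac14\|z\|^4+\frac34\|a\|^{4/3}$ and $\frac43(m+2)<2m$.

Suppose that $h=f_k>0$ is small and that the normalized state lies in $K_0$, $K_1$ or $K_2$. Along the search line $z=h\zeta(u)$,

$$f=P(u)^2+h\,a(u)^\top\zeta(u)+h^4\|\zeta(u)\|^4.$$

Let $(u_i,a_i)$ be the prescribed move. By the implicit function theorem, this function has a local minimizer at $u_i+O(h)$, which we take as the next iterate. Uniformly on the compact sets above,

$$f_{k+1}=h\,a_i^\top\zeta(u_i)+O(h^2),\qquad g_{k+1}=(0,a_i)+O(h).$$

The strict inequalities (3.1) therefore imply (2.2) for small $h$. If $w$ denotes the $z$-part of $w_{k+1}$, then

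$$d_{k+1}=\Big(\frac{\beta D}h+O(1),\ \ \beta D\frac{d\zeta}{du}-a_i-w+O(h)\Big).$$

So the new normalized state is within $O(h)$ of an outcome of the game. For $h$ below a fixed threshold, it lies in the next set $K_j$. Since $f_k$ decreases and remains positive, this repeats forever, and the gradients stay near the nonzero vectors $(0,a_i)$.

It remains to enter $K$. For small $h$, choose $x_1=(u_0+O(h),he)$ so that

$$-g_1=(\pm\eta^2h+O(h^2),\ O(h^3)),$$

with the sign pointing toward $u_*$. If $w_1=0$, the first search line is $z=he+O(h^2)$. Step to its local minimizer near $u_*$. Then $f_2=h+O(h^2)$, and (2.2) holds because $f_1\to P(u_0)^2>0$ while $\alpha_1g_1^\top d_1=O(h)$.

Now $\beta_2=(1+O(h))/(\eta^4h^2)$. For every permitted $w_2$, the normalized state satisfies, up to $O(h)$,

$$u=u_*,\quad g=(0,e),\quad |\nu-1|\le\gamma,\quad \eta^2|D|=1,\quad \|F\|\le2.$$

It is therefore interior to $K$. Fix such an $h$. By continuity, the same conclusions hold for all sufficiently small $w_1$. □

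**Corollary 3.1.** *Let $w_k$ be conditionally uniform on $\{\|w\|\le\gamma\|g_k\|\}$, with $\gamma>0$, and let the method be PRP, HS or LS. Then $\inf_k\|g_k\|=0$ almost surely for every coercive polynomial, every starting point and every stepsize rule satisfying Search A if and only if $\gamma\ge1$.*

*Proof.* Apply Theorem 2.1 if $\gamma\ge1$. If $\gamma<1$, apply Theorem 3.1, noting that $\|w_1\|\le\gamma_0$ has positive probability. □

**Remark 3.1.** Theorem 3.1 includes the case $w_k\equiv0$, so (H3) alone does not give convergence. Errors uniform in the balls (1.3) do not give it either. Along the run just constructed they satisfy $\|w_k\|\le\gamma\|g_k\|$ from a fixed index on, and the earlier errors are small enough with positive probability.

**Problem 2 (a smooth function without (H3)).** Here $n=2$, and $w_k$ is conditionally uniform on the disc of radius $\|g_k\|$.

**Theorem 3.2.** *For these errors there are a coercive $f\in C^\infty(R^2)$, a starting point and a stepsize rule satisfying Search A for which PRP has $\inf_k\|g_k\|>0$ with positive probability.*

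*Proof.* Let $B$ be large. We place labelled *stations* on the $u$-axis:

- label $1$ at $u=0$ and $u=1$;
- label $B$ at $u=\pm2$;
- labels $1+y/B$, with $y=2,-2,\frac12,-\frac12$, at $u=\pm3,\pm4,\pm5,\pm6$, respectively.

Let $f(u,z)=\psi(u)+a(u)z+z^4$. Here $a$ is smooth and bounded, equals the label near each station, and vanishes near $7$. The function $\psi$ is smooth and coercive, with $\psi(7)=1$, $\psi'(7)=0$ and $\psi''(7)\ne0$. At each station $u_i$ we require

$$\psi(u_i+1/s)=e^{-\sqrt s}(2+\cos s)\qquad(s\ge2\pi j_0),$$

where $j_0$ is large.

Call the range $2\pi j\le s\le2\pi(j+1)$ *well $j$*, and let $m_j$ be the minimum of $\psi$ there. For large $j$, both $m_j-m_{j+1}$ and the excess of the endpoint values over $m_j$ are at least $e^{-3\sqrt j}$. Successive steps will minimize $f$ along the search line over wells $j_0,j_0+1,\dots$ of suitably chosen stations.

Let the search line be the graph of $\zeta$, put $F=(\zeta(0),\zeta(1))$, and let $D$ be the first coordinate of the direction. A *round* begins at station $0$ or $1$ with $5\le|D|\,\|F\|\le50$. It visits the station labelled $B$ that lies ahead, then a station labelled $1+y/B$ on the same side, and then station $0$ or $1$.

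Throughout a round, $f-\psi$ and the terms $\alpha_kg_k^\top d_k$ are $O(\|F\|)$, with constants depending on $B$. Suppose that $\|F\|$ is at most a sufficiently small multiple of $e^{-3\sqrt j}$ for the wells involved. Then the minimizers are interior to the wells and satisfy (2.2). Their gradients are $(0,a)+O(\|F\|)$, and almost surely the reversal in (2.1) is not used.

Below, $o(1)$ denotes a quantity made small by taking $B$ and $j_0$ large and then $\|F\|$ small. Up to factors $1+o(1)$, the three PRP parameters are $B^2$, $-1/B$ and $-y/B$. Their signs permit the stated itinerary, and the round ends with $D^+=yD(1+o(1))$.

Choose $|y|=2$ if $|D|\,\|F\|\le20$, and $|y|=\frac12$ otherwise. Then $X=|yD|\,\|F\|$ lies in $[10,40]$. The first two new directions change $F$ by $o(1)\|F\|$. Choose the last station and the sign of $y$ so that the third moves the coordinate of $F$ with larger modulus toward zero. Up to $o(1)\|F\|$, it moves by $(1+\xi)/|yD|$, where $\xi\in[-1,1]$ is conditionally symmetric.

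It follows that $5\le|D^+|\,\|F^+\|\le50$ again and that, conditionally on the past,

$$E\|F^+\|^2\le\Big(1-\frac{\sqrt2}X+\frac4{X^2}+o(1)\Big)\|F\|^2\le0.99\,\|F\|^2.$$

Let $F^{(i)}$ be the value after $i$ rounds, and stop when $0.99^{-i}\|F^{(i)}\|^2$ first exceeds $2\|F^{(0)}\|^2$. If $F^{(0)}$ is small, the required bound on $\|F\|$ holds in every round before stopping, since $j\le j_0+3i+3$. By the maximal inequality for nonnegative supermartingales, the process never stops with probability at least $\frac12$. On that event the gradients stay away from zero.

To start, take $x_1=(u,10h)$ with $u$ near $7$ and $\psi'(u)=h$, where $h>0$ is small. For sufficiently small $w_1$, the step to well $j_0$ of station $0$ satisfies (2.2). It gives $|D|=(1+o(1))/h$ and $12\le|D|\,\|F\|\le16$, so the first round can begin. Outside the events described, use any steps satisfying Search A. □

**Problem 3 (the CD and DY parameters).** Keep the errors of Problem 2, and use exact searches on $f(x)=\frac12\|x\|^2$, $x\in R^2$. Without errors, one step solves this problem.

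**Theorem 3.3.** *In Problem 3, CD and DY have $\inf_k\|g_k\|>0$ almost surely for every $x_1\ne0$.*

*Proof.* The two methods coincide under exact searches. Let $\theta_k$ be the angle between $d_k$ and $-g_k$. Then $\|g_{k+1}\|=\|g_k\|\sin\theta_k$. The vector $\beta_{k+1}d_k$ is orthogonal to $g_{k+1}$ and has length $\|g_{k+1}\|\tan\theta_k$.

Resolve $w_k/\|g_k\|$ along $g_k$ and a suitably oriented normal. This gives $\tan\theta_k=|X_k|$, where

$$X_0=0,\qquad X_k=\frac{X_{k-1}+\eta_k}{1+\xi_k},$$

and the pairs $(\xi_k,\eta_k)$ are independent and uniform on the unit disc.

By Jensen's inequality, $E\log(1+\xi_k)<0$. Hence $\Pi_k=\prod_{j\le k}(1+\xi_j)$ almost surely tends to zero exponentially, and $\Pi_kX_k=\sum_{j\le k}\eta_j\Pi_{j-1}$ converges. The limit is almost surely nonzero, because $\eta_1$ has a continuous law given the other variables. Thus $\tan\theta_k$ grows exponentially. Almost surely no $\theta_k$ vanishes, so $\prod_k\sin\theta_k>0$. □

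## 4. CONCLUSION

On analytic functions with a bounded level set, Gaussian direction errors make the untruncated PRP, HS and LS methods globally convergent with probability one, under strong Wolfe or exact searches. Uniform errors of relative radius $\gamma$ give this guarantee for all strong Wolfe searches exactly when $\gamma\ge1$. At $\gamma=1$, the same errors that secure convergence of these three methods make CD and DY fail on a quadratic.

The result is qualitative. The proof uses rare errors that nearly cancel the gradient, and its bound on the expected number of iterations is a tower of exponentials. It remains open whether the theorem extends to weak Wolfe searches, whether $\liminf$ can be replaced by $\lim$, and how quickly the variance may be allowed to decrease.

## References

[1] Y. H. Dai, Convergence properties of the BFGS algorithm, *SIAM J. Optim.* **13** (2002), 693–701.

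[2] Y. H. Dai, J. Han, G. Liu, D. Sun, H. Yin and Y. Yuan, Convergence properties of nonlinear conjugate gradient methods, *SIAM J. Optim.* **10** (1999), 345–358.

[3] Y. H. Dai and Y. Yuan, A nonlinear conjugate gradient method with a strong global convergence property, *SIAM J. Optim.* **10** (1999), 177–182.

[4] R. Diao, Counterexamples for BFGS-type methods under arbitrary strong Wolfe constants, arXiv:2609.09686, 2026.

[5] J. C. Gilbert and J. Nocedal, Global convergence properties of conjugate gradient methods for optimization, *SIAM J. Optim.* **2** (1992), 21–42.

[6] L. Grippo and S. Lucidi, A globally convergent version of the Polak–Ribière conjugate gradient method, *Math. Program.* **78** (1997), 375–391.

[7] W. W. Hager and H. Zhang, A survey of nonlinear conjugate gradient methods, *Pacific J. Optim.* **2** (2006), 35–58.

[8] M. X. Li and C. Y. Wang, Dai–Yuan conjugate gradient method with linesearch in the presence of errors, *Chinese J. Engin. Math.* **23** (2006), 891–900.

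[9] M. J. D. Powell, Restart procedures for the conjugate gradient method, *Math. Program.* **12** (1977), 241–254.

[10] M. J. D. Powell, Nonconvex minimization calculations and the conjugate gradient method, in *Numerical Analysis*, Lecture Notes in Math. **1066**, Springer, 1984, 122–141.

[11] M. Sun, Convergence of a modified conjugate descent method in the presence of errors, *Acta Math. Vietnam.* **35** (2010), 371–378.
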